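# Log-Concave Conditionals Cost One Bit per Dimension in Energy-Based Rate-Distortion Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Energy-based estimators of the rate-distortion (RD) function use a single energy to drive two Langevin chains, one for the reproduction marginal and one for the conditional distribution. We ask how much of the RD objective must be given up so that these chains mix. For squared error, we show that every source on $\mathbb R^d$ admits an energy whose conditionals are all log-concave and whose objective is within one bit per dimension of the optimum. The constant is optimal as $d\to\infty$. More generally, at slope $\beta$, the worst-case loss of $\lambda$-weakly convex energies is $\log(1+\sqrt{2\beta/\lambda})-o(1)$ nats per dimension for every $0<\lambda\le2\beta$. For bounded sources, one further nat in total gives both chains polynomial relaxation times. Dropping convexity saves little: on some sources, every energy whose conditional chains have subexponential relaxation times loses at least $0.72$ bits per dimension.

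## I. Introduction

The RD function is the benchmark for lossy compression. In high dimension it is estimated from samples, using generators [1], variational autoencoders [2] or particles [3]. A recent survey is [4].

Energy-based models offer a further route. Li and Guyot [5] observed that an energy $E(y)$ for the reproduction marginal also describes the conditional distribution, through $E(y)+\beta\rho(x,y)$. Wu, Xu, Chen, Wu and Zhang [6] inserted this representation into the dual RD objective. Their energy-based RD (EBRD) algorithm trains $E$ by contrasting Langevin samples from the two distributions.

However, the consistency analysis in [6] presumes exact samples. Optimal reproduction distributions are often discrete [7], so accurate energies may have deep, isolated wells. On the other hand, many different energies have almost the same objective, and some may be easy to sample. This raises the question: *how close to the RD optimum can an energy be if its own Langevin chains mix rapidly?*

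Several earlier results are related. Additive Gaussian noise gives a test channel within half a bit per dimension of the RD function [8], but that channel does not come from a normalizable energy. Convexity of an energy plus a quadratic term is exploited in recovery likelihood [9] and in weakly convex regularization [10]. The statistical cost of convex penalties in regression is studied in [11], [12]. Gaussian mixtures can be sampled rapidly once the noise level is added to the state [13], whereas posterior sampling in linear inverse problems can be intractable for a prescribed prior [14]. In our question the prior can be designed freely, so a converse must cover all energies. To our knowledge, neither a source-independent bound nor such a converse was known.

In this paper, we determine the worst-case cost of log-concave conditionals exactly, at every level of strong convexity (Theorems 1 and 3). We show that the marginal chain can be made rapidly mixing at the same time (Theorem 2). Finally, we prove a converse that assumes only a Poincaré inequality (Theorem 4).

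## II. Preliminaries

### A. Energy-Based Rate-Distortion Model

Let $X$ be a source on $\mathbb R^d$, let $\rho(x,y)=|x-y|^2$, and fix $\beta>0$. Logarithms are natural. For a probability measure $q$, set
$$Z_q(x)=\int e^{-\beta|x-y|^2}q(dy),\qquad F(q)=-\mathbb E\log Z_q(X).$$
The dual form of the RD problem [7] is
$$F^*:=\inf_qF(q)=\inf_D\,[R(D)+\beta D].$$

An *energy* is a measurable $E:\mathbb R^d\to(-\infty,\infty]$ with $0<\int e^{-E}<\infty$. It defines
$$q_E(y)\propto e^{-E(y)},\qquad p_E(y|x)\propto e^{-E(y)-\beta|x-y|^2}.$$
We write $Z_E=Z_{q_E}$. The EBRD objective is $\mathcal L(E)=F(q_E)$, and we call $\mathcal L(E)-F^*$ the *loss*. If $D_E$ is the distortion of $p_E$, the reported rate $\mathcal L(E)-\beta D_E$ exceeds $R(D_E)$ by at most the loss.

### B. Mixing of Langevin Dynamics

The Poincaré constant $C_P(p)$ is the least $C$ such that $\mathrm{Var}_p(h)\le C\int|\nabla h|^2dp$ for all bounded, locally Lipschitz $h$. It is the relaxation time of the Langevin diffusion for $p$. Together with a Hessian bound, it also controls the discretized chain [15].

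We use two standard facts. A potential with Hessian at least $mI$, $m>0$, has $C_P\le1/m$ [16]. Every log-concave $p$ has $C_P(p)\le C\operatorname{tr}\mathrm{Cov}(p)$ for an absolute constant $C$ [17].

### C. Connection between Weak Convexity and Log-Concave Conditionals

Let $\mathcal E_\lambda$ be the set of energies for which $E(y)+\frac\lambda2|y|^2$ is convex. The conditionals $p_E(\cdot|x)$ are log-concave exactly when $E\in\mathcal E_{2\beta}$. They are $(2\beta-\lambda)$-strongly log-concave exactly when $E\in\mathcal E_\lambda$. Define
$$\Delta(\lambda)=\log\big(1+\sqrt{2\beta/\lambda}\big),\qquad 0<\lambda\le2\beta,$$
so that $\Delta(2\beta)=\log2$.

The converse uses the following consequence of a known concavity property; see [18].

**Lemma 1.** *Let $V$ be a convex energy and $p_\theta\propto e^{-\theta V}$. For $0<\theta\le1$,*
$$D(p_\theta\|p_1)\le d\,(1/\theta-1+\log\theta).$$

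*Proof.* The function $\theta V(y/\theta)$ is jointly convex. By Prékopa's theorem, $\Psi(\theta)=\log(\theta^d\int e^{-\theta V})$ is therefore concave. The claim is a rearrangement of $\Psi(1)\le\Psi(\theta)+(1-\theta)\Psi'(\theta)$. ∎

In all proofs we rescale space by $\sqrt{2\beta}$, so that $\beta=1/2$ and $\lambda\le1$. We then write
$$\sigma=\lambda^{-1/2},\qquad u_0=\sigma^2+\sigma,\qquad\Delta(\lambda)=\log(1+\sigma).$$
The density of $\mathcal N(0,uI)$ is $\phi_u$, and $G$ denotes an independent standard Gaussian vector.

## III. Rapidly Mixing Energies for Arbitrary Sources

In this section, we turn any reproduction distribution into a weakly convex energy. We then modify the construction to control the marginal chain.

### A. Construction of the Energy

Given $q$ and a compactly supported probability measure $w$ on $[u_0,\infty)$, define
$$\nu=\int q*\phi_u\,w(du),\qquad e^{-E(y)}=\inf_z\ \nu(y+z)\,e^{\lambda|z|^2/2}.\tag{1}$$
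This is a Lasry–Lions regularization [19] whose first step is replaced by Gaussian smoothing. The same transform appears in Gribonval's representation of posterior means as proximal maps [20].

**Lemma 2.** *The function $E$ in (1) is smooth, and $-\lambda I\preceq\nabla^2E\preceq\sqrt\lambda\,I$. The infimum is attained at $z=\sigma^2\nabla E(y)$, where $\nabla E(y)=-\nabla\log\nu(y+z)$. Moreover,*
$$\int(1-\sigma^2/u)^{d/2}\,q*\phi_{u-\sigma^2}\,w(du)\ \le\ e^{-E}\ \le\ \nu.\tag{2}$$

*Proof.* Mixtures of log-convex functions are log-convex, so $f=-\log\nu$ satisfies $\nabla^2f\preceq I/u_0$. Hence
$$E(y)=\max_x\Big[f(x)-\frac\lambda2|x-y|^2\Big]$$
is a strongly concave maximization. Its maximizer solves $x=y+\sigma^2\nabla f(x)$. Implicit differentiation gives $\nabla E(y)=\nabla f(x)$ and $\nabla^2E(y)=H(I-\sigma^2H)^{-1}$, where $H=\nabla^2f(x)$. The eigenvalues of $\nabla^2E$ thus lie in $(-\lambda,1/(u_0-\sigma^2)]=(-\lambda,\sqrt\lambda]$.

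Taking $z=0$ gives the upper bound in (2). For the lower bound, apply
$$\frac{|v+z|^2}{u}\le\frac{|v|^2}{u-\sigma^2}+\frac{|z|^2}{\sigma^2}$$
to each Gaussian component of $\nu$. ∎

**Theorem 1.** *Let $0<\lambda\le2\beta$. For every probability measure $q$ there is a smooth energy with $-\lambda I\preceq\nabla^2E\preceq\sqrt{2\beta\lambda}\,I$ and*
$$Z_E(x)\ge e^{-d\Delta(\lambda)}Z_q(x)\qquad\text{for all }x.$$
*Consequently, every source satisfies $\inf_{E\in\mathcal E_\lambda}\mathcal L(E)\le F^*+d\Delta(\lambda)$.*

*Proof.* By (2), $\int e^{-E}\le1$ and $e^{-E}\ge w(\{u_0\})(1+\sigma)^{-d/2}q*\phi_\sigma$. Also,
$$\int\phi_\sigma(y-m)e^{-|x-y|^2/2}dy=(1+\sigma)^{-d/2}e^{-\frac{|x-m|^2}{2(1+\sigma)}}\ge(1+\sigma)^{-d/2}e^{-|x-m|^2/2}.$$
Therefore
$$Z_E\ge w(\{u_0\})\,(1+\sigma)^{-d}Z_q.\tag{3}$$
Now take $w=\delta_{u_0}$. ∎

### B. Mixing of Both Chains

The marginal $q_E$ may still have isolated modes. We connect them by spreading half of $w$ over larger variances. Mixing over noise levels is the mechanism of [13]. Here it has to survive the nonlinear operation (1), and the chain has no auxiliary variable.

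**Theorem 2.** *Suppose that $|X|\le B$ almost surely. There is a smooth energy with $\|\nabla^2E\|_{\rm op}\le2\beta$ such that*
$$\mathcal L(E)\le F^*+d\log2+1,$$
$$\sup_xC_P(p_E(\cdot|x))\le\frac d\beta,\qquad C_P(q_E)\le\frac C\beta\,(d+\sqrt\beta B)^9,$$
*where $C$ is an absolute constant.*

The proof is in Appendix A.

## IV. Worst-Case Sources and Discussions

This section proves the two converses. Both rest on one property of random codebooks: if the code is too dense for the distortion kernel to resolve, a rapidly mixing conditional cannot concentrate near the codeword on which it is conditioned.

### A. Random Codebook Sources

Fix $b_1>0$, $b_2\ge0$ and $r>0$, and let
$$\psi(v)=b_1v+b_2\sqrt v,\qquad k(z)=e^{-d\psi(|z|^2/d)}.$$
Assume that $2r\psi'(r)<1$. Choose $s>0$ with $2(r+4s)\psi'(r+4s)<1$. Since $v\psi'(v)$ is increasing, there is $\kappa>0$ such that, for $0<n\le r+3s$,
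$$\frac12\log\Big(1+\frac sn\Big)-\psi(n+s)+\psi(n)=\int_n^{n+s}\frac{1-2v\psi'(v)}{2v}\,dv\ge5\kappa.\tag{4}$$
Next fix $S>\max\{r+4s,\ s/(2\kappa)\}$, and put
$$\gamma=\mathcal N(0,SI),\qquad\alpha=\sqrt{1+s/S},\qquad M=\lceil(S/r)^{d/2}\rceil,$$
$$\mathcal T=\{x:\big||x|^2-Sd\big|\le d^{2/3}\}.$$
Then $\gamma(\mathcal T)\to1$, and the density of $\gamma$ on $\mathcal T$ is $(2\pi eS)^{-d/2}e^{o(d)}$. All asymptotic notation refers to $d\to\infty$ with these constants fixed, and is uniform over the measures involved.

For a probability density $q$, define
$$g(x)=\log\int k(x-y)q(y)\,dy,\qquad p_x(y)=e^{-g(x)}k(x-y)q(y).$$
Call $q$ *admissible* if
$$|\nabla g(x)|\le S(\sqrt d+|x|)\ \text{ for all }x,\qquad\gamma\{x:g(\alpha x)\le g(x)+\kappa d\}\ge\tfrac12.\tag{5}$$
Let $B_c$ be the closed ball of radius $\sqrt{rd}$ about $c$. Below, "almost all codewords" means all but $o(M)$ of them.

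**Proposition 1.** *There is $\delta>0$ such that, for all large $d$, some codebook $\mathcal C\subset\mathbb R^d$ of size $M$ has the following properties.*

*(a) Almost all codewords lie in $\mathcal T$. For every $v\ge r$, each ball of radius $\sqrt{vd}$ contains at most $e^{o(d)}(v/r)^{d/2}$ points of $\mathcal C\cap\mathcal T$.*

*(b) For every admissible $q$, almost all codewords $c$ satisfy the implication*
$$C_P(p_c)\le e^{\delta d}\ \Longrightarrow\ p_c(B_c)\le1/d.$$

The proof is in Appendix B. Our source is uniform on $\mathcal C$. Using it as its own reproduction distribution gives $F^*\le\log M$.

We record two consequences of (a). Let $\chi$ be a fixed function of the same form as $\psi$, and let $q$ be any probability measure. Then almost all codewords satisfy
$$q(B_c)\le e^{o(d)}/M,\tag{6}$$
$$\int e^{-d\chi(\max\{r,\,|y-c|^2/d\})}q(dy)\le\frac1M\exp\Big(d\max_{v\ge r}\Big[\frac12\log\frac vr-\chi(v)\Big]+o(d)\Big).\tag{7}$$
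To see this, fix $y$ and sum each integrand over $c\in\mathcal C\cap\mathcal T$ using (a). For (7), group the codewords outside $B_y$ by the integer part of $|y-c|^2$. The resulting bounds decay geometrically after $O(d)$ terms. Then integrate in $y$ and apply Markov's inequality.

To check admissibility, let $K$ be the centered ball of radius $(\sqrt S+S^{1/4})\sqrt d$. If $S$ is large, then for all large $d$ and all $x\in\mathcal T$,
$$k(\alpha x-y)\le e^{\kappa d/2}k(x-y)\qquad(y\in K),\tag{8}$$
$$\tfrac12\min\{|x-y|^2,|\alpha x-y|^2\}\ge\sqrt S\,d/3\qquad(y\notin K).\tag{9}$$
Inequality (9) follows from the triangle inequality. For (8), note that
$$|\alpha x-y|^2-|x-y|^2\ge2(\alpha-1)\langle x,x-y\rangle\ge-2sS^{-1/4}d.$$
As $\psi$ is increasing and subadditive, it suffices that $\psi(2sS^{-1/4})\le\kappa/2$.

### B. Converse for Log-Concave Conditionals

**Theorem 3.** *Fix $0<\lambda\le2\beta$ and $\varepsilon>0$. For all large $d$, there is a finitely supported source such that*
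$$\mathcal L(E)\ge F^*+d\,(\Delta(\lambda)-\varepsilon)\qquad\text{for all }E\in\mathcal E_\lambda.$$

*Proof.* We raise the temperature of the conditionals until Proposition 1 applies, and bound the cost of doing so by Lemma 1. Set
$$r=u_0,\qquad v_*=\frac\sigma{1+\sigma},\qquad\chi(v)=\frac\lambda2v+(1-\lambda)\sqrt{v_*v}.$$
Direct calculation gives
$$2r\chi'(r)=1+\sigma,\qquad\frac v2=\chi(v)-\chi(r)+\sigma+\frac{1-\lambda}2(\sqrt v-\sqrt{v_*})^2.\tag{10}$$
Choose $\theta<1/(1+\sigma)$ so close to $1/(1+\sigma)$ that
$$\Delta_\theta:=1+\sigma-1/\theta-\log\theta>\Delta(\lambda)-\varepsilon/2.$$
Apply Proposition 1 with $\psi=\theta\chi$ and a large $S$. In particular, we require $e^{-\sqrt Sd/3}\le e^{-d\Delta_\theta}/M$.

Let $E\in\mathcal E_\lambda$. If $q_E(K)=0$, the claim follows from (9). Otherwise let $q\propto q_E^{\theta}\,\mathbf 1_K$. This density is admissible. Indeed, (8) gives the second condition in (5), and the first follows for large $S$ from
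$$|\nabla g(x)|\le2b_1\big(|x|+(\sqrt S+S^{1/4})\sqrt d\big)+b_2\sqrt d.$$

Define $V_c(y)=-\log q_E(y)+d\chi(|y-c|^2/d)$ on $K$, and $V_c=\infty$ elsewhere. Up to a constant, $V_c$ equals $E(y)+\frac\lambda2|y-c|^2+(1-\lambda)\sqrt{v_*d}\,|y-c|$ on $K$, so it is convex. Thus $p_c\propto e^{-\theta V_c}$ is log-concave and supported in $K$, which gives $C_P(p_c)=O(d)$. By Proposition 1(b), $p_c(B_c)\le1/d$ for almost all $c$.

For such $c$, let $Y\sim p_c$ and $v=|Y-c|^2/d$. Lemma 1 gives
$$\begin{aligned}-\log\int e^{-V_c}&\ge D(p_c\|q_E)+d\,\mathbb E\chi(v)-d(1/\theta-1+\log\theta)\\&\ge D(p_c\|q_E)+d\,\mathbb E\chi(\max\{r,v\})-\chi(r)-d(1/\theta-1+\log\theta).\end{aligned}$$
By the Gibbs variational principle, the first two terms on the last line sum to at least minus the logarithm of the integral in (7), taken for $q_E$. The maximum in (7) is attained at $v=r$, since $2v\chi'(v)>1$ for $v\ge r$. Hence, for almost all $c$,
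$$-\log\int e^{-V_c}\ge\log M+d\,[\chi(r)-1/\theta+1-\log\theta]-o(d).$$
Using (10) on $K$ and (9) outside $K$, we obtain
$$Z_E(c)\le e^{d(\chi(r)-\sigma)}\int e^{-V_c}+e^{-\sqrt Sd/3}\le\frac{e^{-d\Delta_\theta+o(d)}}M.$$
The remaining $o(M)$ codewords have $Z_E(c)\le1$, and $\log M=O(d)$. Therefore $\mathcal L(E)\ge\log M+d\Delta_\theta-o(d)$. ∎

Theorems 1 and 3 together give, with the supremum over all sources on $\mathbb R^d$ having $F^*<\infty$,
$$\lim_{d\to\infty}\ \frac1d\,\sup_{P_X}\ \inf_{E\in\mathcal E_\lambda}\big[\mathcal L(E)-F^*\big]=\log\Big(1+\sqrt{\frac{2\beta}\lambda}\Big).$$

### C. Converse for Arbitrary Energies

**Theorem 4.** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. For all large $d$, there is a finitely supported source such that every energy satisfies*
$$\mathcal L(E)\ge F^*+d\Big(\frac{\pi(E)}2-\varepsilon\Big),\qquad\pi(E)=\Pr\big\{2\beta\,C_P(p_E(\cdot|X))\le e^{\delta d}\big\}.$$

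*Proof.* Choose $r\in(1/e,1)$ with $\log r>-\varepsilon$. Apply Proposition 1 with $\psi(v)=v/2$ and a large $S$. For $q=q_E$ we have $g=\log Z_E$ and $p_c=p_E(\cdot|c)$. We may assume that $\mathcal L(E)\le\log M+d$.

First, we show that $q_E$ is admissible. Since $-g>0$ and $\nabla^2(-g)\preceq I$, we have $|\nabla g|^2\le-2g$. Thus $\zeta=\sqrt{-2g}$ is $1$-Lipschitz. By Markov's inequality, at least $M/3$ codewords in $\mathcal T$ satisfy
$$\zeta(c)\le\zeta_0:=2\sqrt{\log M+d}.$$
For any such $c$ we have $|\nabla g(x)|\le\zeta_0+|c|+|x|$, which gives the first condition in (5).

Let $\Omega$ be the union of the balls $B_c$ over these codewords. Jensen's inequality and the volume formula for balls give $\gamma(B_c)\ge M^{-1}e^{-rd/(2S)-o(d)}$. By Proposition 1(a), each point lies in at most $e^{o(d)}$ of the balls. Hence $\gamma(\Omega)\ge e^{-rd/(2S)-o(d)}$.

On $\Omega$ we have $\zeta\le\zeta_0+\sqrt{rd}$. The concentration inequality $\gamma(\zeta\le\mathbb E_\gamma\zeta-u)\le e^{-u^2/(2S)}$ now gives
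$$\mathbb E_\gamma\zeta\le\zeta_0+2\sqrt{rd}+o(\sqrt d).$$
So $\zeta(x)\le\zeta_0+3\sqrt d$ with $\gamma$-probability $1-o(1)$. Since $\zeta_0^2/d$ grows only logarithmically in $S$, such $x$ satisfy $Z_E(x)\ge e^{-\sqrt Sd/3}$ when $S$ is large. If also $x\in\mathcal T$, then (8) and (9) give $Z_E(\alpha x)\le(e^{\kappa d/2}+1)Z_E(x)$. This proves admissibility.

Next, discard the $o(M)$ codewords that are exceptional in Proposition 1(b), in (6), or in (7) with $\chi(v)=v/2$. The right side of (7) is $M^{-1}(er)^{-d/2}e^{o(d)}$, and it bounds the contribution to $Z_E(c)$ from outside $B_c$. With (6), every remaining codeword therefore has $Z_E(c)\le e^{o(d)}/M$.

If also $C_P(p_c)\le e^{\delta d}$, then at least half of $Z_E(c)$ comes from outside $B_c$. In that case $Z_E(c)\le M^{-1}(er)^{-d/2}e^{o(d)}$. Averaging over the source gives
$$\mathcal L(E)\ge\log M+\frac d2\,\pi(E)\log(er)-o(d),$$
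which proves the theorem. ∎

### D. Discussions

The conditional potentials of Theorem 1 have condition number at most $1/(1-\sqrt{\lambda/(2\beta)})$. For example, every source admits conditionals of condition number at most $2$ at a loss of $\log_23\approx1.58$ bits per dimension. In contrast, letting $\lambda\to0$ in Theorem 3 shows that the loss per dimension of convex energies is unbounded.

Theorem 3 does not depend on the source being discrete. The function $\sqrt{-2\log Z_E}$ is $1$-Lipschitz, so adding noise $\sqrt u\,G$ to the source changes $\sqrt{2\mathcal L(E)}$ by at most $\sqrt{ud}$. The new source has $F^*\le\log M+ud/2$. For small $u$, the theorem thus holds for a Gaussian mixture source.

On the sources of Theorem 4, any energy with loss at most $\varepsilon d$ has an exponential relaxation time for at least a $1-4\varepsilon$ fraction of the source points. No network architecture avoids this. The statement concerns the spectral gap, so it does not exclude other samplers or favorable initializations. Both converses concern the training objective at a fixed $\beta$.

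## V. Conclusion

We have measured the conflict between RD optimality and Langevin mixing when one energy represents both the marginal and the conditional. In the worst case, log-concave conditionals cost exactly one bit per dimension as $d\to\infty$. For bounded sources, the same leading cost gives both chains polynomial relaxation times.

Two questions remain open. Without convexity, our bounds place the worst-case cost of rapid mixing between $1/2$ and $\log2$ nats per dimension, and we have not determined its value. Also, Theorems 1 and 2 prove that good energies exist, but they do not bound the size of a network representing one or the time needed to train it.

## Appendix A: Proof of Theorem 2

Work in the rescaled coordinates, with $B$ the rescaled radius. Projection onto the ball of radius $B$ does not increase distortion. By compactness, $F$ therefore has a minimizer $q$ supported in that ball. Take
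$$\lambda=1-\frac1{2d},\qquad n=d+B,\qquad T=C_*n^3,\qquad\varrho^2=40Tn^2,$$
where $C_*$ is a large absolute constant. In (1), use
$$w=\tfrac12\delta_{u_0}+\tfrac12\mathrm{Unif}[u_0,u_0+4T].$$
Here $\sigma^2\le2$, $2\le u_0\le4$ and $\sigma\le1+1/(2d)$. By (3), the loss is at most $d\log2+1/4+\log2\le d\log2+1$. Lemma 2 gives the Hessian bound and $C_P(p_E(\cdot|x))\le2d$. It remains to prove $C_P(q_E)\le Cn^9$.

*Step 1: The optimal shifts are small.* We have $E\ge0$ and $\nabla^2E\preceq I$, so $|\nabla E|^2\le2E$. Restricting (2) to $u\ge u_0+2T$ gives, for $|y|\le2\varrho$,
$$E(y)\le\log4+\frac d2\log(10\pi T)+90n^2.$$
The minimizer in (1) satisfies $|z|^2\le8E(y)$. For $C_*$ large, it follows that
$$(B+|z|)^2\le T/d.\tag{11}$$

*Step 2: A domination inequality.* Let $H=\sqrt V G$ with $V\sim\mathrm{Unif}[T,2T]$. For $\vartheta\in[0,\pi/2]$, let $Q_\vartheta$ be the positive linear operator that sends the density of $Y$ to that of $Y\cos\vartheta+H\sin\vartheta$, with $H$ independent of $Y$.

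Write $\nu=\frac12q*\phi_{u_0}+\frac12\nu_1$. Since $\phi_{u_0}\le e^{1/2}\phi_u$ for $u_0\le u\le u_0(1+1/d)$, we have
$$\nu_1/2\le\nu\le4dT\nu_1.$$

Fix $z$ satisfying (11). The density $\nu_1(\cdot+z)$ is a mixture of laws $\mathcal N(m,UI)$, where $|m|^2\le T/d$ and $U\sim\mathrm{Unif}[u_0,u_0+4T]$ is independent of $m$. Put $\tau=\sin^2\vartheta$. Given $V$, such a component is sent to $\mathcal N(m\cos\vartheta,u'I)$ with $u'=(1-\tau)U+\tau V$. We use
$$\phi_{u'}(v+b)\le(1+\eta/u')^{d/2}e^{|b|^2/(2\eta)}\phi_{u'+\eta}(v)$$
with $\eta=\tau T/d$ and $|b|=(1-\cos\vartheta)|m|\le\tau|m|$. It shows that the image density is at most $e$ times that of $\mathcal N(m,(u'+\eta)I)$.

The variable $u'+\eta=(1-\tau)U+\tau(V+T/d)$ lies in $[u_0,u_0+4T]$ and has density at most $2/T$. Consequently,
$$Q_\vartheta[\nu_1(\cdot+z)]\le8e\,\nu_1(\cdot+z).$$
This bound passes to the infimum in (1). For $|y|\le2\varrho$, with $z$ the minimizer at $y$,
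$$Q_\vartheta[e^{-E}](y)\le e^{\lambda|z|^2/2}Q_\vartheta[\nu(\cdot+z)](y)\le CdT\,e^{-E(y)}.\tag{12}$$

*Step 3: A local Poincaré inequality.* We use the Maurey–Pisier rotation [21]. Markov's inequality gives $\Pr(|H|\le\varrho)\ge1/2$. Subtract a constant from the test function $h$ so that $\mathbb E[h(H)\mid|H|\le\varrho]=0$, and let $Y\sim q_E$. When $|Y|,|H|\le\varrho$, the path $Y\cos\vartheta+H\sin\vartheta$ has norm and speed at most $2\varrho$. By Jensen's inequality, Cauchy–Schwarz along the path, and (12),
$$\int_{|y|\le\varrho}h^2dq_E\le2\,\mathbb E\big[(h(Y)-h(H))^2;\ |Y|,|H|\le\varrho\big]\le C\varrho^2dT\int|\nabla h|^2dq_E.\tag{13}$$

*Step 4: The tails.* We use a Lyapunov argument as in [22]. Differentiating the mixture gives $-\nabla\log\nu(x)=\omega(x-\bar m)$, where $\omega\in[1/(5T),1/u_0]$ and $|\bar m|\le B$ depend on $x$. By Lemma 2,
$$\nabla E(y)=\frac{\omega}{1-\sigma^2\omega}(y-\bar m),$$
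and the scalar factor lies in $[1/(5T),1]$. Hence $\langle\nabla E(y),y\rangle\ge|y|^2/(10T)-B^2/2$. Integration by parts gives
$$\int h^2(\langle\nabla E,y\rangle-d)\,dq_E=2\int h\langle\nabla h,y\rangle\,dq_E\le\int\Big(\frac{h^2|y|^2}{20T}+20T|\nabla h|^2\Big)dq_E.$$
Since $d+B^2/2\le n^2$ and $\varrho^2/(20T)=2n^2$, we obtain
$$\int_{|y|>\varrho}h^2dq_E\le\int_{|y|\le\varrho}h^2dq_E+20T\int|\nabla h|^2dq_E.$$
Together with (13), this gives $C_P(q_E)\le C\varrho^2dT\le C'n^9$. ∎

## Appendix B: Proof of Proposition 1

We estimate $p_x$ by importance sampling with $N\ll M$ points, and examine the ratio of the largest weight to the total weight, as in [23]. For Gaussian $x$, this ratio is exponentially small. A uniform law of large numbers transfers that conclusion to the codewords. For a codeword violating (b), the Poincaré inequality forces a much larger ratio.

Set
$$N=\Big\lceil\Big(\frac S{r+s}\Big)^{d/2}\Big\rceil,\qquad t_0=\frac d2\log\frac S{r+2s},\qquad\delta=\frac14\min\Big\{\kappa,\ \frac12\log\frac{r+2s}{r+s}\Big\}.$$
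Then $\log N\ge t_0+4\delta d$, and $N/M$ is exponentially small.

*Step 1: Choice of the codebook.* Draw $M$ independent points from $\gamma$, and let $P$ be their empirical law. We use the relative Vapnik–Chervonenkis inequality [24, Theorem 5.1] in the following form. For a class of sets with growth function $\Pi$, with probability at least $3/4$, every set $A$ in the class satisfies
$$P(A)\le2\gamma(A)+\frac{4\log(16\,\Pi(2M))}M.\tag{14}$$

Balls have $\Pi(m)\le(m+1)^{d+1}$, and so do their intersections with $\mathcal T$. A ball of radius $\sqrt{vd}$ has volume at most $(2\pi ev)^{d/2}$. Its intersection with $\mathcal T$ thus has $\gamma$-measure at most $(v/S)^{d/2}e^{o(d)}$, and (14) gives the counting bound in (a).

For the second class, consider any array of closed, possibly empty, balls $A_{j,t}$, indexed by $1\le j\le N$ and integers $|t|\le d^2$. Let $N_t(x)=\#\{j:x\in A_{j,t}\}$. Call $x$ *spread* if, for some $t,t'$,
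$$N_{t'}(x)=0\qquad\text{and}\qquad e^tN_t(x)\ge e^{t'+2\delta d}.$$
The set of points that are not spread is a fixed Boolean combination of $O(Nd^2)$ balls. These sets therefore form a class with $\log\Pi(2M)=O(Nd^4)=o(M)$. By (14), simultaneously for all arrays,
$$P(\text{not spread})\le2\gamma(\text{not spread})+o(1).\tag{15}$$
Fix a codebook for which both applications of (14) hold and $P(\mathcal T)=1-o(1)$. This proves (a), and hence (6).

*Step 2: The information density under the Gaussian law.* Let $q$ be admissible. In the rest of this appendix, $X\sim\gamma$, $Y\sim p_X$, and $\mu$ is the law of $Y$. Define
$$\xi(y)=\log\int k(x-y)e^{-g(x)}\gamma(dx),\qquad\imath(x,y)=\log k(x-y)-g(x)-\xi(y).$$
Locally uniformly in $y$, the function $k(x-y)e^{-g(x)}$ grows at most exponentially in $|x|$. So $\xi$ is finite and may be differentiated under the integral. We have
$$dp_x=e^{\imath(x,\cdot)}d\mu,\qquad\int e^{\imath(x,y)}\gamma(dx)=1\quad\text{for all }y.\tag{16}$$

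Let $\bar g=\mathbb Eg(X)$. By (5) and the Gaussian Poincaré inequality, $g(X)$, $g(\alpha X)$ and $(g*\phi_s)(X)$ have variance $O(d)$. The last two have the same mean. By the second condition in (5), that mean is at most $\bar g+\kappa d+O(\sqrt d)$. Thus
$$\mathcal G=\{x\in\mathcal T:\ |g(x)-\bar g|\le d,\ \ (g*\phi_s)(x)\le g(x)+2\kappa d\}$$
has $\gamma(\mathcal G)=1-o(1)$.

We claim that, for every $y$,
$$\int_{\mathcal G}\mathbf 1\{\imath(x,y)\ge t_0\}\,e^{\imath(x,y)}\gamma(dx)\le e^{-2\kappa d+o(d)}.\tag{17}$$
Partition $\{x\in\mathcal G:\imath(x,y)\ge t_0\}$ according to the two integers
$$i=\lfloor\imath(x,y)-t_0\rfloor,\qquad l=\min\big\{\lfloor|x-y|^2\rfloor,\ \lceil(r+3s)d\rceil\big\}.$$
Let $A$ be a cell of positive volume, written as $(2\pi en)^{d/2}$, and let $U$ be uniform on $A$. Then $\gamma(A)=(n/S)^{d/2}e^{o(d)}$. By (16), $\gamma(A)\le e^{-t_0}$, so $n\le r+3s$ for large $d$.

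Moreover, $|U-y|^2/d\ge n-1/d$. For the largest value of $l$, this follows from $n\le r+3s$. For the other values, it follows because $A$ lies in a ball of radius $\sqrt{l+1}$.

Put $U'=U+\sqrt s\,G$. The function $\psi$ is concave, and $\psi(v+s)-\psi(v)$ is nonincreasing and uniformly continuous in $v\ge0$. Jensen's inequality and the definition of $\mathcal G$ therefore give
$$\mathbb E\,\imath(U',y)\ge t_0+i-2\kappa d-d\,[\psi(n+s)-\psi(n)]-o(d).$$
In the other direction, the entropy power inequality shows that $U'$ has entropy at least $\frac d2\log(2\pi e(n+s))$. By (16) and the Gibbs variational principle,
$$\mathbb E\,\imath(U',y)\le D(P_{U'}\|\gamma)\le\frac d2\log\frac S{n+s}+\frac{sd}{2S}+o(d).$$
These two bounds show that $i=O(d)$, so there are $O(d^2)$ cells of positive volume. With (4) and $s/(2S)\le\kappa$, they also give
$$t_0+i+\frac d2\log\frac nS\le-2\kappa d+o(d).$$
Each cell thus contributes at most $e^{t_0+i+1}\gamma(A)\le e^{-2\kappa d+o(d)}$, which proves (17).

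Integrate (17) against $\mu(dy)$ and apply Markov's inequality. We obtain a set $\mathcal G'\subset\mathcal G$ with $\gamma(\mathcal G')=1-o(1)$ such that
$$p_x\{\imath(x,\cdot)\ge t_0\}\le e^{-\kappa d}\qquad(x\in\mathcal G').\tag{18}$$

*Step 3: Most points are spread.* Draw $Y_1,\dots,Y_N$ independently from $\mu$. Define
$$\ell_x(y)=\log k(x-y)-\xi(y)-\bar g,\qquad A_{j,t}=\{x:\ell_x(Y_j)\ge t\}.$$
Each $A_{j,t}$ is a closed ball or is empty.

Fix $x\in\mathcal G'$ and put $a=g(x)-\bar g$, so that $\ell_x=\imath(x,\cdot)+a$ and $|a|\le d$. For $t'=\lceil\log N-3\delta d+a\rceil$, (16) and (18) give
$$\mathbb EN_{t'}(x)\le e^{3\delta d-\kappa d}=o(1).$$

Next, $p_x\{\imath(x,\cdot)<-1\}\le1/e$, so $p_x\{-1\le\imath(x,\cdot)<t_0\}\ge1/2$. Hence some integer $t\in[a-2,t_0+a]$ satisfies $p_x\{t\le\ell_x<t+1\}\ge d^{-2}$. The binomial variable $N_t(x)$ has mean at least $Ne^{a-t-1}d^{-2}$, which is exponentially large. With probability $1-o(1)$, therefore,
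$$e^tN_t(x)\ge\frac{Ne^{a-1}}{2d^2}\ge e^{t'+2\delta d}.$$
Both $t$ and $t'$ are $O(d)$, so $x$ is spread with probability $1-o(1)$. Taking expectations over $Y_1,\dots,Y_N$ in (15) gives
$$\mathbb E\,P(\text{not spread})=o(1).\tag{19}$$

*Step 4: A codeword violating (b) is often not spread.* By (a) and (6), almost all codewords satisfy $c\in\mathcal T$ and $\mu(B_c)\le1/N$. Consider such a codeword with
$$C_P(p_c)\le e^{\delta d},\qquad p_c(B_c)>1/d.$$
Write $\imath=\imath(c,\cdot)$, and choose $\tau$ with $\mu(\imath>\tau)\le1/N\le\mu(\imath\ge\tau)$. We claim that
$$Ne^{-\tau}p_c(\imath\le\tau)=O(d^2e^{\delta d}).\tag{20}$$

If $p_c(\imath\ge\tau+1)<1/(2d)$, then
$$\frac1{2d}\le p_c\big(B_c\cap\{\imath<\tau+1\}\big)\le\frac{e^{\tau+1}}N,$$
and (20) follows. Otherwise, apply the Poincaré inequality to $\min\{1,(\imath-\tau)_+\}$. Using (16), we get
$$\frac{p_c(\imath\le\tau)}{2d}\le e^{\delta d}\,e^{\tau+1}\int_{\imath>\tau}|\nabla\imath|^2d\mu.$$
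Differentiating $\xi$ gives
$$|\nabla\imath(y)|\le2b_1\big|c-\mathbb E[X|Y=y]\big|+2b_2\sqrt d.$$
Since $\mathbb E|X|^{2d}\le(3Sd)^d$, the $L^{2d}(\mu)$ norm of $\nabla\imath$ is $O(\sqrt d)$. By Hölder's inequality and $N^{1/d}=O(1)$, the last integral is $O(d)\,N^{-1+1/d}=O(d/N)$. This proves (20).

With probability at least $1-1/e$, some sample has $\imath(Y_j)\ge\tau$. On that event,
$$\frac{\sum_je^{\imath(Y_j)}}{\max_je^{\imath(Y_j)}}\le\sum_j\min\{1,e^{\imath(Y_j)-\tau}\}.$$
By (20), the right side has expectation $O(d^2e^{\delta d})$. If $c$ is spread, the left side is at least $e^{2\delta d}$. By Markov's inequality, $c$ fails to be spread with probability at least $1-1/e-o(1)\ge1/2$.

By (19), there are only $o(M)$ such codewords. This proves (b). ∎
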